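\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vs}{V_{\mathrm{seq}}}
\newcommand{\Vp}{V_{\mathrm{pre}}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Value of Seeing the Evidence First:\\ Measurement Costs of Forensic Likelihood Ratios under Normal Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In forensic science, the evidence is usually observed before the background database is collected. Ommen and Saunders appeal to this order when they hold the evidence fixed and let the Bayes Factor converge to the likelihood ratio, but their database is collected without regard to the evidence. This article determines how much is gained by letting the evidence direct the collection. We assume $d$-dimensional normal measurement error with known covariance, and a between-source density of unknown shape that is bounded, continuous and positive. The $k$ evidence measurements are not outlying, and in the common-source problem they form two nearly matching sets of comparable size. Accuracy is the local asymptotic minimax mean squared error for the log likelihood ratio. For a fixed population, the best sequential design buys the information in one exactly known source with a number of measurements of order $\sqrt{k}$ if $d=1$, $\log k\log\log k$ if $d=2$, and $1$ if $d\geq3$. We identify the leading constant for $d\geq2$. Any design chosen without the evidence, even a sequential one, pays order $k$ at half or more of the possible evidence locations. For fixed evidence and increasingly dispersed populations, the best price tends to one. In the same limit, for the specific-source problem with $d\geq2$, every preassigned design pays at least $(1+d/2)(1+2/d)^{d/2}k$, and this is attained when $dk$ is even. The lower bounds cover every estimator, and so every Bayes Factor.
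\end{abstract}

\section{Introduction}

A forensic likelihood ratio depends on the population of alternative sources, and that population is known only through a database. Ommen and Saunders \cite{OS19,OS21} study what happens when the evidence is fixed and the database grows. Under the conditions of the Bernstein--von Mises Theorem, they obtain convergence of the Bayes Factor to the true likelihood ratio, along with a credible interval that shrinks at the usual square-root rate. That rate cannot be improved in a regular model. The constant in front of it, however, decides how many measurements a laboratory must make, and it depends on how the database is collected. In their framework every background source is measured equally often. They also point out that forensic problems differ from ordinary classification in that the evidence comes first. A laboratory could therefore stop measuring a background source as soon as it clearly differs from the evidence. The goal of this article is to find the most that any such strategy can achieve.

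We work with normal measurement error of known covariance in $d$ dimensions, a between-source density whose shape is unknown, and $k$ evidence measurements, under the regularity conditions of Section~\ref{s:disc}. For a fixed population and a large budget, seeing the evidence first reduces the required number of measurements by a factor of order
\[
\sqrt{k}\quad(d=1),\qquad \frac{k}{\log k\,\log\log k}\quad(d=2),\qquad k\quad(d\geq3).
\]
No sequential design, combined with any prior or any other estimator, does better. We also find several exact constants.

Section~\ref{s:models} describes the common-source and specific-source problems. Section~\ref{s:methods} defines the designs and their cost. The theorems are stated and compared with earlier work in Section~\ref{s:results}, and Section~\ref{s:example} evaluates them for glass evidence. All proofs are in the appendices.

\section{Identification of Source Models}\label{s:models}

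We use the two-level model that is standard for trace evidence \cite{AL04}. A source has a mean $a\in\R^d$ drawn from a distribution $G$. Its measurements are independent and normal with mean $a$ and a known covariance, which we transform to the identity. Write $\varphi_v$ for the $\mathcal N(0,vI_d)$ density, and let
\[
T(k,z)=\int\varphi_{1/k}(z-a)\,dG(a)
\]
be the density at $z$ of the average of $k$ measurements from a random source.

\subsection{Common-Source Models}

Two sets $\mathbf{x_b}$ and $\mathbf{x_c}$, of sizes $N_b$ and $N_c$, come either from one random source ($M_1$) or from two independent random sources ($M_2$). Let $k=N_b+N_c$, and let $z$ be the average of all $k$ measurements. Completing the square gives the likelihood ratio
\begin{equation}\label{e:cs}
\lambda_{cs}(G)=\varphi_{1/N_b+1/N_c}(\bar x_b-\bar x_c)\,\frac{T(k,z)}{T(N_b,\bar x_b)\,T(N_c,\bar x_c)}.
\end{equation}

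\subsection{Specific-Source Models}

One set $\mathbf{x_c}$ comes either from a specified source with mean $\theta_b$ ($M_1$) or from a random source ($M_2$). Since our subject is the background database, we treat $\theta_b$ as known. With $k=N_c$ and $z=\bar x_c$,
\begin{equation}\label{e:ss}
\lambda_{ss}(G)=\frac{\varphi_{1/k}(z-\theta_b)}{T(k,z)}.
\end{equation}

\subsection{Discussion}\label{s:disc}

Both likelihood ratios have the form
\begin{equation}\label{e:form}
\log\lambda(G)=\text{known constant}+\sum_j\varepsilon_j\log T_j,\qquad T_j=T(k_j,z_j),\quad \varepsilon_j=\pm1,
\end{equation}
with three terms in \eqref{e:cs} and one in \eqref{e:ss}. We call $k$ the \emph{size} of the evidence and $z$ its \emph{center}. Unless stated otherwise, our results apply to both problems.

Two assumptions are in force throughout. Fix a bounded, continuous, strictly positive density $g_0$ on $\R^d$, such as a normal density, and a number $\Delta\geq2$.
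\begin{enumerate}
\item The true population $G$ has density $g(a)=\tau^{-d}g_0(a/\tau)$ for some $\tau\geq1$. Thus $\tau$ compares the between-source spread with the measurement error.
\item The evidence is \emph{regular}: $|z|\leq\Delta\tau$, and $k_j\geq k/\Delta$ and $|z_j-z|\leq\Delta/\sqrt{k}$ for every $j$.
\end{enumerate}
For a specific source, regularity only says that the evidence is not outlying. For a common source, it also says that the two sets have comparable sizes and agree to within measurement error. The constants $c,C>0$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $d$, $g_0$ and $\Delta$. For example, regular common-source evidence has $\lambda_{cs}\asymp k^{d/2}\tau^d$.

\section{Methods}\label{s:methods}

The shape of $G$ is rarely known. Aitken and Lucy \cite{AL04} estimate it by a kernel method, and Lund and Iyer \cite{LI17} show how much a reported likelihood ratio can vary over plausible shapes. When the database is given, estimating $T(k,z)$ is a problem about a linear functional in a convolution model; see Butucea and Comte \cite{BC09} and Ignatiadis and Wager \cite{IW22}. Here we optimize over the database as well as the estimator.

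\subsection{Designs}

An unlimited supply of independent background sources is available. A \emph{design with budget $n$} takes at most $n$ measurements, one at a time. Before each one it selects a new source or any earlier source, using the previous measurements and an independent random seed. A design is \emph{preassigned} if the number of measurements on each source is fixed in advance. It is \emph{balanced} if these numbers have a common value $N_w$, as in \cite{OS19}.

A design may be built around the evidence. Its selection probabilities then depend only on observed quantities, so they cancel from posterior distributions and Bayes Factors. In particular, the identity of \cite{OS19} that expresses the Bayes Factor as the posterior mean of $\lambda$ under $M_2$ remains valid.

\subsection{The Cost of a Likelihood Ratio}

Let $\mathcal G_\delta$ be the set of distributions $G'$ with $|dG'/dG-1|\leq\delta$. For a sequence of designs $\mathcal D$, one for each budget $n$, define
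\begin{equation}\label{e:V}
V(\mathcal D)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{G'\in\mathcal G_\delta}\ n\,E_{G'}\big(\log\hat\lambda-\log\lambda(G')\big)^2 .
\end{equation}
The evidence is held fixed in this limit. The infimum is over all estimators, which may always use the evidence, and so it includes the Bayes Factor under any prior. A small root mean squared error $\epsilon$ costs about $V(\mathcal D)/\epsilon^2$ measurements. For given evidence, let $\Vs$ be the infimum of $V(\mathcal D)$ over all sequences of designs, and let $\Vp$ be the infimum over preassigned ones.

A natural benchmark is
\begin{equation}\label{e:psi}
V_0=\Var_G\psi(a),\qquad \psi(a)=\sum_j\varepsilon_j\,\varphi_{1/k_j}(a-z_j)/T_j .
\end{equation}
This would be the asymptotic variance of the empirical plug-in estimator if each measurement revealed the exact mean of a new source. We will see that $\Vs\geq V_0\asymp k^{d/2}\tau^d$. The ratio $V(\mathcal D)/V_0$ is the \emph{price}, in measurements, of the information in one exactly known source.

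\section{Relationships between Cost and the Order of Observation}\label{s:results}

The closest earlier results concern other functionals of a population of noisy sources. Lee and Valiant \cite{LV21} give optimal adaptive methods for estimating the fraction of positive coins when positive and negative coins are separated by a gap. Wang et al.\ \cite{W22} compare adaptive and nonadaptive sampling for the mean, median, trimmed mean and maximum of a one-dimensional population. Their saving for the median also comes from dropping distant sources early. The preprint \cite{RC27} treats estimation of a whole distribution of means under a measurement budget, and de Heide \cite{dH26} studies the cost of sampling Gaussian streams before the target is known. In our problem there is no gap, and the difficulty comes from the sources that almost match the evidence. How numerous these are depends on the dimension. To our knowledge, neither the three regimes nor the exact constants below have been obtained before.

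\subsection{Orders of Magnitude}

Define
\[
c_1(k)=\sqrt{k},\qquad c_2(k)=\log(k+15)\,\log\log(k+15),\qquad c_d(k)=1\quad(d\geq3).
\]

\begin{quote}
\begin{thm}[Evidence-First Cost]\label{t:first}
For every $\tau\geq1$ and all regular evidence,
\[
\Vs\asymp k^{d/2}\big(\tau^d+c_d(k)\big).
\]
The upper bound is attained by a design that does not depend on $G$.
\end{thm}
\end{quote}
See Appendix~\ref{a:orders} for the proof. The design measures one source at a time and abandons it when its running average leaves a shrinking ball around $z$. The survivors are measured $2k$ times, and a weight removes the selection bias exactly.

A database collected before the evidence must be ready for many different cases. The next theorem limits how many cases one design can serve.

\begin{quote}
\begin{thm}[Database-First Cost]\label{t:second}
Let $\mathcal D$ be any sequence of designs, sequential or not.
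\begin{enumerate}
\item[(a)] Among any $J$ pieces of regular evidence of size $k$ whose centers are more than $2/\sqrt{k}$ apart, at least one has $V(\mathcal D)\geq ckJ$.
\item[(b)] Translate a piece of regular evidence so that its center ranges over the ball $|z|\leq\Delta\tau$. Then $V(\mathcal D)\geq ck^{1+d/2}\tau^d$ outside a set of centers having at most half the volume of the ball.
\end{enumerate}
Conversely, the balanced design with $N_w=2k$ has $V(\mathcal D)\leq Ck^{1+d/2}\tau^d$ for all regular evidence of size $k$.
\end{thm}
\end{quote}
The proof is also in Appendix~\ref{a:orders}. Without the evidence, the price is of order $k$, and sequential sampling improves on a suitable balanced design by at most a constant factor. With the evidence, the price is of order $1+\tau^{-d}c_d(k)$. In three or more dimensions, a common-source likelihood ratio can therefore be estimated to a small relative error $\epsilon$ with order $\lambda_{cs}/\epsilon^2$ measurements. This is the same order as if the background sources could be measured without error.

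\subsection{Exact Constants}

The leading constant is determined by a problem about a single source. Let $P_a$ be the law of the measurements from a source with mean $a$, and let $P_G=\int P_a\,dG(a)$. Define the \emph{screening index}
\begin{equation}\label{e:Gamma}
\Gamma_t=\inf_\sigma\frac{E_G\min(\sigma,t)}{P_z(\sigma>t)},\qquad t=1,2,\ldots,
\end{equation}
where $\sigma\geq1$ ranges over stopping times, interpreted as times of abandonment. The numerator is the cost of screening a random source. The denominator is the chance of retaining a source that matches the evidence exactly. The sequence $\Gamma_t$ is nondecreasing. Ratios of this kind go back to Gittins \cite{G79}. The stopping problem is related to tests of power one, where iterated logarithms are familiar from Farrell \cite{F64} and Robbins \cite{R70}; see also Lerche \cite{L86}.

\begin{quote}
\begin{thm}[Exact Evidence-First Price]\label{t:exact}
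\leavevmode
\begin{enumerate}
\item[(a)] In any dimension, if the evidence is fixed and $\tau\to\infty$, then $\Vs/V_0\to1$.
\item[(b)] Let $d=2$. If $G$ and $z$ are fixed and $k\to\infty$ through regular evidence, then
\[
\Vs/V_0\sim2\pi g(z)\log k\,\log\log k .
\]
For the specific-source problem this gives $\Vs\sim\frac12k\log k\log\log k$, whatever $g$ and $z$ may be.
\item[(c)] Let $d\geq3$. In the limit of part (b), $\Vs/V_0\to\Gamma_\infty=\lim_t\Gamma_t<\infty$.
\end{enumerate}
\end{thm}
\end{quote}

\begin{quote}
\begin{thm}[Exact Preassigned Price]\label{t:pre}
Consider the specific-source problem with $d\geq2$ and regular evidence. Put $\kappa_d=(1+d/2)(1+2/d)^{d/2}$ and $m=\lceil(1+d/2)k\rceil$. As $\tau\sqrt{k}\to\infty$,
\[
(1-o(1))\,\kappa_dk\ \leq\ \Vp/V_0\ \leq\ (1+o(1))\,m\,(1-k/m)^{-d/2}.
\]
The upper bound is achieved by the balanced design with $N_w=m$. The two bounds agree asymptotically if $dk$ is even or if $k\to\infty$.
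\end{thm}
\end{quote}
Both theorems are proved in Appendix~\ref{a:exact}. The lower bound in Theorem~\ref{t:pre} covers arbitrary unequal numbers of replicates. In this limit, a laboratory that must fix its plan in advance should measure each background source $1+d/2$ times as often as the trace.

\section{Example}\label{s:example}

Table~\ref{tab} combines Theorem~\ref{t:exact}(a) with Theorem~\ref{t:pre}. For a specific-source problem with fixed evidence, it gives the best preassigned number of replicates and the factor saved by a design that uses the evidence.

\begin{table}[h]
\centering
\caption{Optimal replication and limiting savings as $\tau\to\infty$}\label{tab}
\begin{tabular}{l|ccc|ccc}
\hline
&\multicolumn{3}{c|}{$k=2$}&\multicolumn{3}{c}{$k=10$}\\
Dimension $d$&2&3&4&2&3&4\\
\hline
Best $N_w$&4&5&6&20&25&30\\
$\lim\Vp/\Vs$&8&10.76&13.5&40&53.79&67.5\\
\hline
\end{tabular}
\end{table}

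The glass data in \cite{AL04,OS19} have three features and five fragments per window. For a trace of that size, $d=3$ and $k=5$, and Theorem~\ref{t:pre} uses $13$ fragments per background window. Every limit point of $\Vp/\Vs$ as $\tau\to\infty$ then lies between $26.89$ and $26.93$. So for a widely dispersed population, the best preassigned database needs about $27$ times as many measurements as the best database collected with the trace in hand. These are limiting values for the model, and we have not estimated the saving for the actual windows.

\section{Conclusions}

Under normal errors and the assumptions of Section~\ref{s:disc}, we have determined up to constant factors how far the cost of approaching the likelihood ratio can be reduced by seeing the evidence first. Dimension two is critical. Above it, the price of an exactly known source stays bounded as the evidence grows.

The results concern large budgets, and they charge for measurements but not for obtaining sources. The lower bounds require accuracy for populations near $G$, so they do not apply to an analyst who knows that $G$ is exactly normal. The upper bounds are proved for a weighted estimator, and we have not shown that a particular prior attains them. We also leave open the leading constant for $d=1$ as $k\to\infty$, and the common-source analogue of Theorem~\ref{t:pre}.

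\appendix

\section{Derivations of the Basic Bounds}\label{a:basic}

For a single source, write $X_1,X_2,\ldots$ for its measurements, $\bar X_t$ for the average of the first $t$, and $S_t=t(\bar X_t-z)$. Under $P_G$, the density of $\bar X_t$ is $g*\varphi_{1/t}$.

\subsection{Local Coordinates}

Put $\rho=\tau^{-d}$ and $y_j=\sqrt{k}(z_j-z)$. For $0\leq\eta\leq1/2$, define
\[
\tilde g(y)=\frac{g(z+y/\sqrt{k})}{g(z)},\qquad
\chi_\eta(y)=\sum_j\varepsilon_j\frac{\rho}{T_j}\,\varphi_{k/k_j-\eta}(y-y_j),\qquad
\nu=\frac{k^{d/2}g(z)}{\rho^2}.
\]
With $\chi=\chi_0$, we have $\psi(z+y/\sqrt{k})=\rho^{-1}k^{d/2}\chi(y)$.

The assumptions give $g\leq C\rho$ and $g(z)\asymp T_j\asymp\rho$, so $\nu\asymp k^{d/2}\tau^d$. They also give $\tilde g\leq C$ everywhere and $\tilde g\geq c$ on the unit ball. If $\tau\sqrt{k}\to\infty$, then $\tilde g\to1$ locally uniformly and $T_j/g(z)\to1$, uniformly over regular evidence.

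The coefficients, centers and variances in $\chi_\eta$ lie in a compact set. Thus $\chi_\eta\to\chi$ uniformly as $\eta\to0$, and
\begin{equation}\label{e:env}
\chi_\eta(y)^2\leq Ce^{-|y|^2/(2\Delta)}.
\end{equation}
One term of $\chi$ has variance $1$ and a coefficient bounded away from zero. Any other term has variance at least $\Delta/(\Delta-1)$. Comparing the decay of the Fourier transforms shows that $\chi\neq0$. Since $\chi$ is analytic and vanishes at infinity, it is not constant on the unit ball. By compactness, for all $K\geq1$,
\[
v_K:=\min_{x\in\R}\int_{|y|\leq K}(\chi(y)-x)^2\,\tilde g(y)\,dy\asymp1 .
\]
Let $u_K(a)=\chi(\sqrt{k}(a-z))-x$ on the ball $|a-z|\leq K/\sqrt{k}$, where $x$ is the minimizer, and let $u_K=0$ elsewhere. Then $|u_K|\leq C$, $\int u_K\,dG=0$, and
\begin{equation}\label{e:uK}
\int u_K^2\,dG=\frac{g(z)v_K}{k^{d/2}},\qquad
\int\psi u_K\,dG=\frac{g(z)v_K}{\rho}\asymp1,\qquad
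\frac{(\int\psi u_K\,dG)^2}{\int u_K^2\,dG}=\nu v_K .
\end{equation}
Since $\int\psi\,dG=-1$, we have $V_0=\nu\int\chi^2\tilde g-1$. The Cauchy--Schwarz inequality gives $V_0\geq\nu v_1$. Therefore
\begin{equation}\label{e:V0}
V_0\asymp\nu\asymp k^{d/2}\tau^d,\qquad\text{and}\qquad V_0\sim\nu\|\chi\|_2^2\quad\text{as }\tau\sqrt{k}\to\infty .
\end{equation}

For a bounded function $u$ with $\int u\,dG=0$, let $U_t=E_G[u(a)\mid X_1,\ldots,X_t]$. If $u$ is real valued, put $w(y)=u(z+y/\sqrt{k})\tilde g(y)$, so that $\int w=0$. Bayes' rule and a change of variables give
\begin{equation}\label{e:H}
E_GU_t^2=\frac{g(z)}{k^{d/2}}H_w(t/k),\qquad H_w(s)=\int\frac{(w*\varphi_{1/s})^2}{\tilde g*\varphi_{1/s}} .
\end{equation}
Suppose that $w$ is supported in $|y|\leq K$. Then, for $R\geq1$ and $s\leq R^{-2}$,
\begin{equation}\label{e:Hsmall}
H_w(s)\leq\frac{C_K\|w\|_1^2\,s}{R^d\min_{|y|\leq R}\tilde g(y)},
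\end{equation}
where $C_K$ may also depend on $K$. To see this, write $\varphi_{1/s}(y-x)=\varphi_{1/s}(y)e^{sx\cdot y-s|x|^2/2}$. The average of $e^{sx\cdot y}$ over $|x|\leq R$ is at least one, so $\tilde g*\varphi_{1/s}\geq cR^d(\min_{|x|\leq R}\tilde g)\,\varphi_{1/s}$. Moreover,
\[
\int\frac{(w*\varphi_{1/s})^2}{\varphi_{1/s}}=\iint w(x)w(x')(e^{sx\cdot x'}-1)\,dx\,dx'\leq C_K\|w\|_1^2s .
\]

\subsection{A Lower Bound for Every Design}

For a bounded function $u=(u_1,\ldots,u_J)$ with $\int u\,dG=0$, define
\[
\gamma(u)=\sup_\sigma\frac{E_G|U_\sigma|^2}{E_G\sigma},
\]
where $\sigma\geq1$ ranges over bounded stopping times. This quantity bounds the Fisher information that any design can obtain per measurement.

\begin{lem}\label{l:lower}
Consider $J$ pieces of evidence, with functions $\psi_1,\ldots,\psi_J$ as in \eqref{e:psi}. For any sequence of designs $\mathcal D$, at least one of them has
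\[
V(\mathcal D)\geq\frac{J}{\gamma(u)}\,\min_l\Big(\int\psi_lu_l\,dG\Big)^2 .
\]
For preassigned designs, the supremum defining $\gamma(u)$ may be restricted to constant $\sigma$.
\end{lem}

\begin{proof}
Fix $\delta<1$. Let $dG_\theta=(1+\theta\cdot u)\,dG$, with $\theta$ in a cube around zero on which $|\theta\cdot u|\leq\delta$. Let $\sigma_i$ be the number of measurements taken from source $i$. Let $U^{(i)}$ be the value of $U_{\sigma_i}$ for that source, which is zero if $\sigma_i=0$. The selection probabilities do not involve $\theta$. Hence the likelihood relative to $\theta=0$ is $\prod_i(1+\theta\cdot U^{(i)})$, and the score is $\sum_iY_i$ with $Y_i=U^{(i)}/(1+\theta\cdot U^{(i)})$.

Under $G_\theta$, the vector $Y_i$ is the posterior mean of $u/(1+\theta\cdot u)$ at source $i$. As the design proceeds, these posterior means are martingales starting at zero, and only the selected one changes at each step. Their cross products therefore have mean zero. So the Fisher information matrix has trace $\sum_iE_\theta|Y_i|^2$.

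Now fix the seed and the entire measurement sequences of all sources other than $i$. Then $\sigma_i$ is a bounded stopping time for source $i$, and it is either identically zero or at least one. The law of this one source under $G_\theta$ has density at least $1-\delta$ relative to its law under $G$. Conditionally on what was fixed,
\[
E_\theta|Y_i|^2=E_G\frac{|U^{(i)}|^2}{1+\theta\cdot U^{(i)}}\leq\frac{\gamma(u)E_G\sigma_i}{1-\delta}\leq\frac{\gamma(u)E_\theta\sigma_i}{(1-\delta)^2}.
\]
Averaging and summing over $i$ bounds the trace by $n\gamma(u)/(1-\delta)^2$. For a preassigned design, each $\sigma_i$ is constant.

Give the coordinates of $\theta$ independent smooth priors that vanish at the boundary and have finite Fisher information $I_\pi$. Let $\Psi_l(\theta)$ be the log likelihood ratio for evidence $l$ under $G_\theta$, and let $I_{ll}(\theta)$ be the $l$th diagonal entry of the information matrix. The van Trees inequality \cite{GL95} states that every estimator satisfies
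\[
E(\hat\Psi_l-\Psi_l(\theta))^2\geq\frac{(E\,\partial_l\Psi_l(\theta))^2}{E\,I_{ll}(\theta)+I_\pi},
\]
where the expectations include the prior. For each $n$, some $l$ has $E\,I_{ll}\leq n\gamma(u)/(J(1-\delta)^2)$. By \eqref{e:form}, $\partial_l\Psi_l(\theta)\to\int\psi_lu_l\,dG$ uniformly as $\delta\downarrow0$. The result follows because a maximum over finitely many $l$ commutes with both limits in \eqref{e:V}.
\end{proof}

Since $\gamma(u)\leq\int|u|^2\,dG$, the choice $J=1$ and $u=\psi+1$ gives
\begin{equation}\label{e:oracle}
\Vs\geq V_0 .
\end{equation}

\subsection{An Unbiased Estimator after Screening}

Fix $m\geq2k$. A \emph{screening rule} measures a new source sequentially and either abandons it or completes $m$ measurements. It may be randomized. Let $A$ be the event of completion, and let $n_1$ be the number of measurements used. By sufficiency,
\[
q(x)=P_a(A\mid\bar X_m=x)
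\]
does not depend on $a$. We weight completed sources by $1/q$. This combines inverse probability weighting \cite{HT52} with the use of sufficiency in sequential estimation \cite{B47}.

\begin{lem}\label{l:upper}
Suppose that each function $\varphi_{1/k_j-1/m}(x-z_j)/q(x)$ is bounded. The design that repeats the rule until the budget is exhausted satisfies $V(\mathcal D)\leq Q\,E_Gn_1$, where
\begin{equation}\label{e:Q}
Q=\nu\int\frac{\chi_{k/m}(y)^2\,(\tilde g*\varphi_{k/m})(y)}{q(z+y/\sqrt{k})}\,dy .
\end{equation}
\end{lem}

\begin{proof}
For each source let
\[
W_j=1_A\,\varphi_{1/k_j-1/m}(\bar X_m-z_j)/q(\bar X_m).
\]
This is observable and bounded. Conditioning on $\bar X_m$ gives $E_aW_j=\varphi_{1/k_j}(a-z_j)$. Hence $E_{G'}W_j=T_j'$, the value of $T_j$ under $G'$, for every $G'$. The same conditioning and a change of variables give $E_G(\sum_j\varepsilon_jW_j/T_j)^2=Q$.

Fix $\delta\leq1/4$ and put $N=\lfloor n/((1+2\delta)E_Gn_1)\rfloor$. For $G'\in\mathcal G_\delta$ we have $E_{G'}n_1\leq(1+\delta)E_Gn_1$. By Hoeffding's inequality, the first $N$ sources are processed within the budget, except on an event of uniformly exponentially small probability. On that event report a constant. Otherwise, average $W_j$ over these sources, truncate the average $\bar W_j$ to $[T_j/2,2T_j]$, and substitute it in \eqref{e:form}.

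The error in the $j$th logarithm is $(\bar W_j-T_j')/T_j'+O((\bar W_j-T_j')^2)$, and $E_{G'}(\bar W_j-T_j')^4=O(N^{-2})$. So $N$ times the mean squared error is at most $E_{G'}(\sum_j\varepsilon_jW_j/T_j')^2+o(1)$, uniformly on $\mathcal G_\delta$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

We mostly use the following rule. Choose a stopping time $\sigma\geq1$, an integer $1\leq t\leq k/(4\Delta)$ and a number $R>0$. Take $\min(\sigma,t)$ measurements, and continue to $m$ on the event
\begin{equation}\label{e:A}
A=\{\sigma>t,\ |S_t|\leq R\sqrt{t}\}.
\end{equation}
Since the density of $\bar X_t$ is at most $C\rho$,
\begin{equation}\label{e:cost}
E_Gn_1\leq E_G\min(\sigma,t)+C\rho\,m\,(R^2/t)^{d/2}.
\end{equation}
Also, $q(z+x)=E_z[1_A\,\varphi_{m-t}(mx-S_t)]/\varphi_m(mx)$. Expanding the square, and using $t\leq m/2$ and the bound on $|S_t|$, we obtain
\begin{equation}\label{e:q}
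q(z+y/\sqrt{k})\geq P_z(A)\exp\Big(-\frac tk|y|^2-2R\sqrt{\frac tk}\,|y|-\frac{R^2t}{m}\Big).
\end{equation}
Because $t<k_j/2$, the boundedness condition of Lemma~\ref{l:upper} holds whenever $P_z(A)>0$.

\section{Order of Magnitude Proofs}\label{a:orders}

The first lemma says that a measurement carries little information about the shape of $G$ at the scale $k^{-1/2}$, even when that information is summed over locations.

\begin{lem}\label{l:cells}
Suppose that $u_1,\ldots,u_J$ are supported on disjoint balls of radius $k^{-1/2}$, with $\int u_l\,dG=0$ and $|u_l|\leq C$. Then $\gamma(u)\leq C/k$.
\end{lem}

\begin{proof}
Let $\tilde U_t$ be the conditional mean of $u(a)$ given $X_1,\ldots,X_t$ and the identity of the ball, if any, that contains $a$. Then $\tilde U_0=0$, and only the coordinate belonging to that ball can change. Given this information, let $\Pi$ be the posterior of $a$, and suppose it is supported on ball $l$. Put $p_a=\varphi_1(\cdot-a)$ and $\bar p=\int p_a\,d\Pi(a)$. By the Cauchy--Schwarz inequality, the conditional second moment of the next increment is
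\[
\int\frac{\big(\int u_l(a)(p_a-\bar p)\,d\Pi(a)\big)^2}{\bar p}
\leq C\int\Big(\int\frac{p_a^2}{\bar p}-1\Big)d\Pi(a)\leq C(e^{4/k}-1).
\]
The last step uses the convexity of $1/x$ and $\int p_a^2/p_{a'}=e^{|a-a'|^2}$. Summing over the increments gives $E_G|U_\sigma|^2\leq E_G|\tilde U_\sigma|^2\leq(C/k)E_G\sigma$.
\end{proof}

\begin{lem}\label{l:screen}
For every $t\geq1$ there is a stopping time $\sigma$, not depending on $G$, with $P_z(\sigma>t)\geq3/4$ and $E_G\min(\sigma,t)\leq1+C\rho\,c_d(t)$. In particular, $\Gamma_t\leq C(1+\rho\,c_d(t))$.
\end{lem}

\begin{proof}
Let $\sigma$ be the first $s\leq t$ with $|S_s|^2>sb_s$, and let $\sigma=\infty$ if there is none. Here
\[
b_s=\begin{cases}C_0(1+\log(t/s)),&d=1,\\ C_0\log\log(t+15),&d=2,\\ C_0(1+\log s),&d\geq3.\end{cases}
\]
Consider a block $2^i\leq s<2^{i+1}$, and let $b$ be the least value of $b_s$ on it. By L\'evy's maximal inequality, the $P_z$-probability of a crossing in the block is at most $2P(|Z|^2>b/2)\leq Ce^{-b/8}$, where $Z\sim\mathcal N(0,I_d)$. For $d\neq2$ these bounds are dominated by a geometric series, and for $d=2$ there are at most $1+\log_2t$ of them. In each case their sum is at most $1/4$ for a large $C_0=C_0(d)$. Finally,
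\begin{equation}\label{e:screen}
E_G\min(\sigma,t)\leq1+\sum_{1\leq s<t}P_G\big(|\bar X_s-z|^2\leq b_s/s\big)\leq1+C\rho\sum_{1\leq s<t}(b_s/s)^{d/2},
\end{equation}
and the last sum is at most $Cc_d(t)$.
\end{proof}

In two dimensions no stopping time can remove the iterated logarithm. Under $P_z$, the cost of screening behaves like a sum of $\log t$ variables with tail probability $1/x$, and we truncate these as in the classical weak law for the St.~Petersburg game.

\begin{lem}\label{l:two}
If $d=2$, then $\Gamma_t\geq(1-o(1))\,2\pi g(z)\log t\log\log t$ as $t\to\infty$, uniformly in $\tau\geq1$ and $|z|\leq\Delta\tau$.
\end{lem}

\begin{proof}
Put $L=\log t$ and $Z_s=S_s/\sqrt{s}$. The likelihood ratio of $P_G$ to $P_z$ after $s$ measurements is
\[
\Lambda_s=\frac{(g*\varphi_{1/s})(\bar X_s)}{\varphi_{1/s}(\bar X_s-z)}=\frac{2\pi}{s}\,e^{|Z_s|^2/2}\,(g*\varphi_{1/s})(\bar X_s).
\]
With $\Sigma=\sum_{1\leq s<t}\Lambda_s$, every stopping time satisfies
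\begin{equation}\label{e:change}
E_G\min(\sigma,t)\geq\sum_{1\leq s<t}E_z[\Lambda_s1_{\{\sigma>s\}}]\geq E_z[\Sigma\,1_{\{\sigma>t\}}].
\end{equation}
We show that $\Sigma$ is large with very high $P_z$-probability.

Fix $\eta\in(0,1)$. Put $B=L^{1-\eta}$ and $f(y)=e^{|y|^2/2}1\{|y|^2\leq2\log B\}$. The standard normal mean of $f$ is $\log B$. If $s\geq L$ and $f(Z_s)>0$, then $|\bar X_s-z|^2\leq2(\log L)/L$. Hence, uniformly in $s\geq L$,
\begin{equation}\label{e:Lam}
\Lambda_s\geq(1-o(1))\,2\pi g(z)f(Z_s)/s .
\end{equation}
Let $h=(\log L)^2$ and $s_i=\lceil e^{ih}\rceil$. For $1\leq i<\lfloor L/h\rfloor$, define
\[
F_i=\sum_{s_i\leq s<s_{i+1}}\frac{f(Z_s)}{s},\qquad \mu_i=E_z[F_i\mid X_1,\ldots,X_{s_i}].
\]
For large $t$, all these blocks lie in $[L,t)$, and $0\leq F_i\leq2Bh$.

Outside an event of probability at most $Le^{-L^2/2}$, we have $|Z_{s_i}|\leq L$ for every $i$. Given such a past and $s\geq L^4s_i$, the vector $Z_s$ is normal, with mean of norm at most $1/L$ and covariance $(1-s_i/s)I_2$. On the support of $f$, its density is uniformly $1+o(1)$ times the standard normal density. Thus $\mu_i\geq(1-o(1))(h-4\log L)\log B$. For large $t$, it follows that
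\[
\sum_i\mu_i\geq\mu:=(1-\eta)L\log B
\]
outside the exceptional event.

Put $r=\eta/(2Bh)$. From $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, the conditional mean of $e^{-rF_i}$ is at most $e^{-r(1-\eta/2)\mu_i}$. So $\exp(-r\sum_iF_i+r(1-\eta/2)\sum_i\mu_i)$ has mean at most one, and Markov's inequality gives
\[
P_z\Big(\sum_iF_i\leq(1-\eta)\mu,\ \sum_i\mu_i\geq\mu\Big)\leq e^{-r\eta\mu/2}=\exp\Big(-\frac{\eta^2(1-\eta)^2L^\eta}{4\log L}\Big).
\]
Together with \eqref{e:Lam}, this shows that for large $t$,
\[
P_z(\Sigma<\Sigma_0)\leq L^{-3},\qquad \Sigma_0=(1-\eta)^4\,2\pi g(z)L\log L .
\]
If $P_z(\sigma>t)\geq L^{-2}$, then \eqref{e:change} bounds the ratio in \eqref{e:Gamma} below by $(1-1/L)\Sigma_0$. Otherwise the ratio is at least $L^2$, which exceeds $\Sigma_0$ for large $t$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lem}\label{l:index}
Let $d\geq2$, fix $K\geq1$, and put $t=\lfloor k/\log^6k\rfloor$. Then $\Vs\geq(1-o(1))\,\nu v_K\Gamma_t$ as $k\to\infty$, uniformly in $\tau$ and in regular evidence.
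\end{lem}

\begin{proof}
Take $u=u_K$, and let $\sigma\geq1$ be a bounded stopping time. On $\{\sigma\leq t\}$, use the fact that $U_s^2$ is a submartingale. On $\{\sigma>t\}$, use Jensen's inequality. This gives
\[
E_GU_\sigma^2\leq E_GU_t^2+\int u(a)^2P_a(\sigma>t)\,dG(a).
\]
By \eqref{e:uK}, \eqref{e:H} and \eqref{e:Hsmall} with $R=1$, the first term is at most $C_K(t/k)\int u^2\,dG$. For $a$ in the support of $u$, the laws of the first $t$ measurements under $P_a$ and $P_z$ differ by at most $K\sqrt{t/k}$ in total variation. Since $E_G\sigma\geq\max\{1,\Gamma_tP_z(\sigma>t)\}$, we obtain
\[
\gamma(u)\leq\Big(\Gamma_t^{-1}+C_K\sqrt{t/k}\Big)\int u^2\,dG .
\]
Lemma~\ref{l:screen} gives $\Gamma_t\leq C\log^2k$, so $\Gamma_t\sqrt{t/k}\to0$. Now apply Lemma~\ref{l:lower} with $J=1$, and \eqref{e:uK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:first}]
By \eqref{e:oracle} and \eqref{e:V0}, $\Vs\geq ck^{d/2}\tau^d$. This is the required lower bound when $d\geq3$, and also when $k$ is bounded. For $d=1$, Lemmas~\ref{l:lower} and~\ref{l:cells}, applied to $u_K$ with $K=1$, give the remaining bound $\Vs\geq ck$. For $d=2$ and large $k$, Lemmas~\ref{l:two} and~\ref{l:index} give $\Vs\geq c\nu\rho\log k\log\log k\geq ck\,c_2(k)$.

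For the upper bound take $m=2k$. If $k<4\Delta$, complete every source. Then $q=1$, and Lemma~\ref{l:upper} with \eqref{e:env} gives $V(\mathcal D)\leq C\nu$. Otherwise use the rule \eqref{e:A} with $t=\lfloor k/(4\Delta)\rfloor$, the stopping time of Lemma~\ref{l:screen}, and a constant $R=R(d)$ large enough that $P_z(A)\geq1/2$. By \eqref{e:env} and \eqref{e:q}, $Q\leq C\nu$. By \eqref{e:cost},
\[
E_Gn_1\leq1+C\rho\,c_d(k)+C\rho\,k^{1-d/2}\leq1+C\rho\,c_d(k).
\]
Lemma~\ref{l:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:second}]
For each piece of evidence, form the function $u_K$ with $K=1$. These $J$ functions are supported on disjoint balls. Lemmas~\ref{l:lower} and~\ref{l:cells} and \eqref{e:uK} prove (a).

For (b), consider any set of centers whose outer measure exceeds half the volume of the ball. Choose a maximal subset with pairwise distances greater than $2/\sqrt{k}$, and let $J$ be its size. The closed balls of radius $2/\sqrt{k}$ around these points cover the set, so $J\geq\frac12(\Delta\tau\sqrt{k}/2)^d$. By (a), the set contains a center with $V(\mathcal D)\geq ck^{1+d/2}\tau^d$. Hence the centers where this inequality fails have outer measure at most half the volume.

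The converse is Lemma~\ref{l:upper} with $m=2k$ and $q=1$.
\end{proof}

\section{Exact Constant Proofs}\label{a:exact}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
For (a), take $\Delta$ large enough that the fixed evidence is regular. Fix $m\geq2k$, $\eta\in(0,1)$ and $R>0$. Measure each source once. Complete it if $|X_1-z|\leq R$, and otherwise complete it with probability $\eta$. Then
\[
E_Gn_1\leq1+m(\eta+C\rho R^d).
\]
Also $q\geq\eta$, the function $q$ does not depend on $\tau$, and $q\to1$ pointwise as $R\to\infty$. Let $\tau\to\infty$, $R\to\infty$, $\eta\to0$ and $m\to\infty$, in that order. Then $E_Gn_1\to1$, and $Q/V_0\to1$ by \eqref{e:env}, \eqref{e:V0} and dominated convergence. Lemma~\ref{l:upper} and \eqref{e:oracle} prove (a).

We turn to the lower bounds in (b) and (c). For fixed $K$, as $k\to\infty$,
\[
v_K=\int_{|y|\leq K}\chi^2-\frac{(\int_{|y|\leq K}\chi)^2}{\operatorname{vol}\{|y|\leq K\}}+o(1).
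\]
By \eqref{e:env} and \eqref{e:V0}, $\nu v_K/V_0\to1$ when $k\to\infty$ and then $K\to\infty$. Lemma~\ref{l:index} thus gives $\Vs/V_0\geq(1-o(1))\Gamma_t$ with $t=\lfloor k/\log^6k\rfloor$. For $d=2$, apply Lemma~\ref{l:two} and note that $\log t\sim\log k$. For $d\geq3$, the index $\Gamma_t$ increases to $\Gamma_\infty$, which is finite by Lemma~\ref{l:screen}.

For the upper bounds, put $\ell=(\log k)^{1/5}$ and use the rule \eqref{e:A} with
\[
t=\lfloor k/\ell^2\rfloor,\qquad R^2=\ell,\qquad m=\lceil k\ell\rceil .
\]
Then $k/m\to0$, $R^2t/k\to0$ and $P_z(A)=P_z(\sigma>t)-o(1)$. By \eqref{e:q}, \eqref{e:env} and dominated convergence, $Q\leq(1+o(1))V_0/P_z(A)$. Lemma~\ref{l:upper} and \eqref{e:cost} now give
\begin{equation}\label{e:final}
\frac{\Vs}{V_0}\leq(1+o(1))\,\frac{E_G\min(\sigma,t)+O(k^{1-d/2}\ell^{1+3d/2})}{P_z(\sigma>t)-o(1)},
\end{equation}
provided $P_z(\sigma>t)$ is bounded away from zero.

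If $d\geq3$, choose $\sigma$ within a factor $1+o(1)$ of the infimum in \eqref{e:Gamma}. Since the numerator there is at least one, $P_z(\sigma>t)\geq1/(2\Gamma_\infty)$ for large $k$. The error term in \eqref{e:final} tends to zero, and (c) follows.

If $d=2$, the error term is $O(\ell^4)=o(\log k)$. Fix $r>1$, and use the stopping time in the proof of Lemma~\ref{l:screen} with the constant boundary $b_s=b=2r^2\log\log t$. By L\'evy's inequality, the $P_z$-probability of a crossing in a block $r^i\leq s<r^{i+1}$ is at most $2e^{-b/(2r)}=2(\log t)^{-r}$. There are $O(\log t)$ blocks, so $P_z(\sigma>t)\to1$.

For $s\geq b^2$, the disc in \eqref{e:screen} has area $\pi b/s$, and the density of $\bar X_s$ on it is uniformly $(1+o(1))g(z)$. Therefore
\[
E_G\min(\sigma,t)\leq1+b^2+(1+o(1))\,\pi b\,g(z)\log t=(r^2+o(1))\,2\pi g(z)\log k\log\log k .
\]
Letting $r\downarrow1$ proves the first claim of (b). For a specific source, \eqref{e:V0} reads
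\begin{equation}\label{e:V0ss}
V_0\sim(k/4\pi)^{d/2}/g(z),
\end{equation}
which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pre}]
For the upper bound, apply Lemma~\ref{l:upper} with $q=1$, noting that $m\geq2k$. Since $\|\varphi_v\|_2^2=(4\pi v)^{-d/2}$, dominated convergence gives $Q/V_0\sim(1-k/m)^{-d/2}$. At $m=(1+d/2)k$, the product $m(1-k/m)^{-d/2}$ equals $\kappa_dk$.

For the lower bound, fix a nonzero, bounded, compactly supported function $w$ with $\int w=0$, and define
\[
F(w)=\sup_{s>0}s^{-1}\|w*\varphi_{1/s}\|_2^2 .
\]
We first show that, as $\tau\sqrt{k}\to\infty$,
\begin{equation}\label{e:F}
\sup_{s>0}H_w(s)/s\leq F(w)+o(1).
\end{equation}
Fix a large $R$. For $s\leq R^{-2}$, \eqref{e:Hsmall} eventually bounds $H_w(s)/s$ by $C_wR^{-d}$, where $C_w$ does not depend on $R$. For $s\geq R^{-2}$, split the integral defining $H_w(s)$ at $|y|=R'$. On the inner part, $\tilde g*\varphi_{1/s}\to1$ uniformly in $y$ and $s$. On the outer part, the Cauchy--Schwarz inequality bounds the integrand by $(w^2/\tilde g)*\varphi_{1/s}$, which is eventually at most $2(w^2*\varphi_{1/s})$. The integral of this function over $|y|>R'$ tends to zero as $R'\to\infty$, uniformly in $s\geq R^{-2}$. Letting $R'\to\infty$ and then $R\to\infty$ proves \eqref{e:F}.

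Define $u$ by $u(z+y/\sqrt{k})=w(y)/\tilde g(y)$. Then $u$ is bounded, $\int u\,dG=0$, and $\int\psi u\,dG\to-\int\varphi_1w$. By \eqref{e:H} and \eqref{e:F},
\[
\sup_{t\geq1}\frac{E_GU_t^2}{t}\leq\frac{g(z)}{k^{1+d/2}}\,(F(w)+o(1)).
\]
Lemma~\ref{l:lower} for preassigned designs and \eqref{e:V0ss} yield
\begin{equation}\label{e:dual}
\liminf\frac{\Vp}{kV_0}\geq(4\pi)^{d/2}\,\frac{(\int\varphi_1w)^2}{F(w)} .
\end{equation}

Next we extend \eqref{e:dual} to $w=\varphi_\alpha$ with $\alpha>0$. The map $F^{1/2}$ is a seminorm. For $d\geq2$, Young's inequality, applied separately for $s\leq1$ and $s\geq1$, gives $F(w)\leq\|w\|_1^2+\|w\|_2^2$. By approximation, \eqref{e:dual} holds for every nonzero $w\in L^1\cap L^2$ with integral zero. Apply it to $\varphi_\alpha-\varphi_v$ with $v>\alpha$. Plancherel's identity gives $F(\varphi_\alpha-\varphi_v)\leq F(\varphi_\alpha)$, and $\int\varphi_1\varphi_v\to0$ as $v\to\infty$. Hence \eqref{e:dual} holds for $\varphi_\alpha$, and it reads
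\[
\liminf\frac{\Vp}{kV_0}\geq\Big(\frac{2}{1+\alpha}\Big)^{d}\,\inf_{s>0}\,s\,(\alpha+1/s)^{d/2}.
\]
For $d=2$ the infimum is $1$, and letting $\alpha\downarrow0$ gives $4=\kappa_2$. For $d\geq3$, take $\alpha=(d-2)/(d+2)$. The infimum is then attained at $s=1+d/2$, where $\alpha+1/s=(1+\alpha)/2=d/(d+2)$. The right side equals $(1+d/2)(1+2/d)^{d/2}=\kappa_d$.
\end{proof}

\end{document}
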